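# Chaining LMOs Costs an Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of Muon pass the momentum through several normalizations in a row. Each normalization is a linear minimization oracle (LMO), but their composition usually is not. For the chains that converge, known results put the cost of composition at a dimension-dependent factor. We show that the cost is a worse exponent. On smooth convex problems with Gaussian gradient noise, every single LMO reaches error $O(T^{-1/2})$ from $T$ samples. For every nontrivial chain of row normalizations, column normalizations and matrix signs on non-square matrices, and for TensorChain, we construct such problems with error $\tilde\Omega(T^{-1/3})$. The bound holds even when the batch size, the momentum and a warm-up-and-decay schedule are tuned to the problem. It is tight for the stateless chains of Muon+, NorMuon, MuonEq and SinkhornChain.

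## 1 Introduction

Muon and its stateless variants share the iteration
$$
M_t=\beta M_{t-1}+\hat g_t,\qquad W_{t+1}=W_t-\eta_tN(M_t), \tag{1}
$$
where $\hat g_t$ is a stochastic gradient. The map $N$ is invariant to positive rescaling, so we omit the usual factor $1-\beta$. We call $N$ an *LMO* if $N(G)\in\arg\max_{X\in\mathcal K}\langle G,X\rangle$ for a norm ball $\mathcal K$, so that $-N$ is the minimization oracle. Examples are the matrix sign $\operatorname{msign}$ used by Muon, row normalization $\mathrm{RN}$ and column normalization $\mathrm{CN}$.

Kim, Ozkara and Park (2026) observed that many recent optimizers compose these maps, and asked how much of the LMO theory the resulting *chained LMOs* retain. They showed that some chains diverge. Others, such as $\mathrm{RN}\circ\operatorname{msign}$ and $\operatorname{msign}\circ\mathrm{RN}$, keep the standard nonconvex rates up to a factor depending on the number of rows. Zhang and Lin (2026) proved that such a factor is necessary. These results leave open whether a convergent chain, properly tuned, is as good as an LMO in fixed dimension.

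We prove that it is not. Specifically,

- **A gap in the exponent.** Every LMO attains the rate $T^{-1/2}$ on smooth convex problems with Gaussian noise. A nontrivial chain cannot beat $T^{-1/3}$, up to a logarithm, even with hyperparameters chosen for the objective (Theorems 1 and 2). Positively aligned chains attain this rate.
- **A common cause.** These chains are not gradient fields: they have *curl* (Proposition 3). The lower bound holds for every update map with this property.
- **Two obstructions that cover all tunings.** With a short averaging window, Gaussian noise makes the mean update point uphill (Proposition 4). With a long window, momentum sustains a rotation that masks the signal (Proposition 5).

Section 2 states the rates. Section 3 studies curl, and Section 4 turns it into the lower bound. Section 5 concludes. Appendix A discusses related work, and Appendices B–D contain the proofs.

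## 2 The Stochastic Rate of Chained LMOs

### 2.1 Setup

**Update maps.** An update map is an odd Borel map $N$ on a Euclidean space with $N(sG)=N(G)$ for $s>0$ and $\|N\|\le\Lambda$ for some $\Lambda$. All norms are Frobenius norms. When the parameter consists of $p$ blocks, such as the weight matrices of a network, $N$ acts on each block separately. We call $N$ *aligned* if $\langle G,N(G)\rangle\ge\nu\|G\|$ for some $\nu>0$ and all $G$.

**Problems.** Let $\mathcal F$ be the class of convex functions with $1$-Lipschitz gradient and a minimizer of norm at most $1$. Let $\mathcal F_0\subset\mathcal F$ contain those for which every $W$ with $f(W)\le f(0)$ is within distance $1$ of a minimizer. We run (1) from $W_1=0$ and $M_0=0$. A batch of size $b$ gives
$$
\hat g_t=\nabla f(W_t)+b^{-1/2}\xi_t,\qquad \xi_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma),\quad \Sigma\succ0 .
$$

**Tunings.** Given $T$ samples, a *tuning* consists of:

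- a batch size $1\le b\le T$, which allows $H=\lfloor T/b\rfloor$ steps;
- a momentum coefficient $\beta\in[0,1)$;
- step sizes $\eta_t\in[0,1]$ that are proportional to $t$ up to some time $t_{\rm w}\ge1$ and nonincreasing from then on.

This covers constant, cosine, inverse-square-root and warmup-stable-decay schedules.

The *risk* is $\mathbb Ef(\bar W)-\min f$, where $\bar W$ averages the iterates with $H/2<t\le H$. Our lower bounds hold for any output in the convex hull of these iterates, including the last one and the best one. Constants $c,C>0$ may depend on $N$, $\Sigma$ and the dimension. They never depend on $T$, $f$ or the tuning.

### 2.2 Single LMOs versus chains

We begin with the upper bounds.

**Proposition 1.** *Let $N$ be any LMO and let $\Sigma\succ0$. With $b=1$, $\beta=0$ and $\eta_t=T^{-1/2}$, the risk is at most $CT^{-1/2}$ on every $f\in\mathcal F$.*

**Proposition 2.** *Let $N$ be aligned and let $\Sigma\succ0$. For large $T$, one tuning has risk at most $CT^{-1/3}(\log T)^{4/3}$ on every $f\in\mathcal F_0$.*

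Our main result shows that this gap is real. Recall that idealized TensorChain acts on $g\times m\times n$ tensors. It applies $j\ge1$ rounds of row, column and layer normalization, then $\operatorname{msign}$ on each slice, then $j$ more rounds.

**Theorem 1 (Chaining costs an exponent).** *Let $N$ be either*

*(a) a finite composition of $\mathrm{RN}$, $\mathrm{CN}$ and $\operatorname{msign}$ on $m\times n$ matrices, with $m\ne n$ and $m,n\ge2$, that is not almost everywhere equal to one of these three maps; or*

*(b) idealized TensorChain with $g\ge2$, $n$ even and $m>n$.*

*Apply $N$ to $p$ blocks, where $p$ is at least a constant $p_0(N)$. There are $\Sigma\succ0$ and $c>0$ such that, for every large $T$, there is an $f\in\mathcal F$ on which **every** tuning has risk at least*
$$
c\,T^{-1/3}(\log T)^{-1/6}. \tag{2}
$$
*Moreover, $f=f_1+f_2$, where $f_1,f_2\in\mathcal F_0$ depend on disjoint sets of blocks, and every tuning suffers (2) on $f_1$ or on $f_2$.*

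The covariance has full rank and does not change with $T$. Proposition 1 therefore applies to the same problems, and every LMO beats the best tuning of the chain by a factor $\tilde\Omega(T^{1/6})$. For the most widely used chains, one $3\times2$ matrix already shows the gap.

**Theorem 2 (One matrix suffices).** *Let $n$ be even and $m>n$. Let $N$ be $\mathrm{RN}\circ\operatorname{msign}$ or $(\operatorname{msign}\circ\mathrm{RN})^{\circ j}$ with $j\ge1$, acting on one $m\times n$ matrix. There are $\Sigma\succ0$ and $c>0$ such that, for every large $T$, every tuning suffers (2) on some $f\in\mathcal F_0$.*

For aligned chains, Proposition 2 matches these bounds up to logarithms. The chains $\mathrm{RN}\circ\operatorname{msign}$ and $\operatorname{msign}\circ\mathrm{RN}$ and their transposes are aligned (Kim et al., 2026, Proposition 3). So is any composition of $j$ row and column normalizations: it preserves signs and maps the largest entry to an entry of magnitude at least $\max(m,n)^{-j/2}$.

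**Table 1: Best tuned worst-case rates on $\mathcal F_0$, for tall blocks.** Rates for chains use the covariance of Theorem 1.

| Method | Chain | Rate |
|---|---|---|
| Muon, or any other norm | one LMO | $O(T^{-1/2})$ |
| Muon+, stateless NorMuon | $\mathrm{RN}\circ\operatorname{msign}$ | $\tilde\Theta(T^{-1/3})$ |
| MuonEq | $\operatorname{msign}\circ\mathrm{RN}$, $\operatorname{msign}\circ\mathrm{CN}$ | $\tilde\Theta(T^{-1/3})$ |
| SinkhornChain | $(\mathrm{RN}\circ\mathrm{CN})^{\circ j}$ | $\tilde\Theta(T^{-1/3})$ |
| Stateless Aurora | $(\operatorname{msign}\circ\mathrm{RN})^{\circ2}$ | $\tilde\Omega(T^{-1/3})$ |
| TensorChain ($n$ even) | as above | $\tilde\Omega(T^{-1/3})$ |

## 3 Chained LMOs Have Curl

Put $K(G)=\langle G,N(G)\rangle$. Where $N$ is differentiable,
$$
\nabla K(G)=N(G)+DN(G)^\top G .
$$
For an LMO, $K$ is the dual norm and the last term vanishes. We study maps for which it does not. Below, a plane is a two-dimensional linear subspace.

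**Definition 1 (Curl).** $N$ has *curl* if there is a plane $\Pi$ such that $N$ is $C^1$ near $\Pi\setminus\{0\}$ and $\langle V,DN(V)U\rangle\ne0$ for some $V,U\in\Pi$.

**Proposition 3.** *All maps in Theorem 1 have curl.*

Curl has two consequences. The first is a direction in which noise reverses a weak gradient.

**Lemma 1 (Ascent direction).** *If $N$ has curl, there are $\Sigma\succ0$ and a unit vector $E$ such that*
$$
\lambda(u):=\mathbb E\langle E,N(uE+\xi)\rangle,\qquad \xi\sim\mathcal N(0,\Sigma),
$$
*satisfies $\lambda(0)=0$ and $\lambda'(0)<0$. The same holds for every positive multiple of $\Sigma$.*

The second is a loop of gradients along which the update always pushes to the same side.

**Definition 2 (Twisted ellipse).** Let $A,B$ be linearly independent and put $\Gamma(\theta)=A\cos\theta+B\sin\theta$. The ellipse $\Gamma$ is *twisted* if $N$ is $C^1$ near it and there is an $F\ne0$ such that, for every $\theta$,
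$$
\langle\Gamma'(\theta),N(\Gamma(\theta))\rangle\ne0,\qquad \langle F,N(\Gamma(\theta))\rangle=0 .
$$

A gradient field has no twisted ellipse, since its integral around a loop is zero.

**Lemma 2.** *(i) If $N$ has curl, its action on $p$ blocks has a twisted ellipse for all large $p$. (ii) The maps in Theorem 2 have a twisted ellipse on one matrix.*

Lemma 1 and Lemma 2(i) come from averaging the Jacobian over a thin ellipse around $V$. The Jacobian is homogeneous of degree $-1$, so the contribution of the direction $V$ diverges logarithmically and dominates the rest.

## 4 Short and Long Averaging Windows Both Fail

Write
$$
k=\frac1{1-\beta},\qquad k_t=\sum_{j<t}\beta^j,\qquad\text{so that}\quad \tfrac12\min(t,k)\le k_t\le\min(t,k).
$$
The momentum averages about $bk$ samples. Both hard objectives use the smoothed hinge $h_\varepsilon(y)=\int_0^y\min(u_+,\varepsilon)\,du$.

**Proposition 4 (Short windows).** *Let $N,\Sigma,E$ satisfy the conclusion of Lemma 1. There are $c_1,c,C>0$ with the following property. Let $w\ge1$, $T\ge Cw$ and $\varepsilon=c_1/\sqrt w$. Then every tuning with $bk\le w$ has risk at least $c/\sqrt w$ on*
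$$
f_1(W)=h_\varepsilon\bigl(\tfrac12+\langle E,W\rangle\bigr)\in\mathcal F_0 .
$$

The mean update points uphill, but large early steps may carry the iterate to a minimizer by chance. We show that, with constant probability, it nevertheless ends up uphill and stays there.

**Proposition 5 (Long windows).** *Let $N$ have a twisted ellipse. There are $\sigma,c,C_2>0$ with the following property. Let $\operatorname{tr}\Sigma\le\sigma^2$, let $T$ be large, and put $w=C_2T^{2/3}(\log T)^{1/3}$. There is an $f_2\in\mathcal F_0$, with a minimizer of norm at most $\frac12$, on which every tuning with $bk\ge w$ has risk at least $c/\sqrt w$.*

The function $f_2$ is a quadratic bowl whose gradients lie in the plane of $\Gamma$, plus a slope $\varepsilon$ along $F$. Each step adds angular momentum in the bowl, which keeps $\|M_t\|\gtrsim\eta_tk^2$. The slope contributes only $\varepsilon k$ to $M_t$. After normalization, the progress along $F$ is $O(\varepsilon/k)$ per step, *whatever the step size*.

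Up to logarithms, the two propositions leave errors $(bk)^{-1/2}$ and $bk/T$. These balance at $bk=T^{2/3}$.

*Proof of Theorem 1.* By Proposition 3, $N$ has curl, and this is the only property we use. On the first block, take the covariance from Lemma 1. The other $p-1$ blocks have a twisted ellipse by Lemma 2(i). On them, take an independent isotropic noise of total variance $\sigma^2$.

Let $w$ and $f_2$ be given by Proposition 5 on those $p-1$ blocks. Let $f_1$ be given by Proposition 4 on the first block, with the same $w$. Then $f=f_1+f_2\in\mathcal F$. The two sets of blocks evolve separately, so their risks add. Every tuning has $bk\le w$ or $bk\ge w$, and thus has risk at least $c/\sqrt w$. ∎

*Proof of Theorem 2.* The first paragraph of Appendix C.2 shows that these maps have curl, and Lemma 2(ii) gives a twisted ellipse. Rescale the covariance of Lemma 1 to have trace $\sigma^2$. Use $f_1$ when $bk\le w$ and $f_2$ otherwise. ∎

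## 5 Conclusion

Positive alignment makes a chain converge, but it does not preserve the statistical efficiency of an LMO. In the worst case an aligned nontrivial chain needs $\tilde\Theta(\epsilon^{-3})$ samples to reach error $\epsilon$, while each of its links needs $O(\epsilon^{-2})$.

The result concerns exponents in fixed dimension, for a covariance chosen against the chain. It does not rule out gains on structured problems. It covers stateless chains with exact links, run by iteration (1). Time-varying or Nesterov momentum, restarts and weight decay remain open.

## A Appendix: Related work

**Lower bounds for chains.** Kim et al. (2026) prove that many chains are not LMOs, and we reuse one of their matrix families to prove that chains are not gradient fields either. Their divergence examples, like those of Smirnova and Kravatskiy (2026), need negative alignment. The closest lower bound for convergent chains is due to Zhang and Lin (2026). They show that NorMuon and related methods need $\Omega(m\epsilon^{-2})$ deterministic steps to reach stationarity, against $O(\epsilon^{-2})$ for Muon. The exponents there agree. To our knowledge, no earlier result separates the exponents of a tuned convergent chain and a single LMO.

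**Nonlinear updates under noise.** Jakovetic et al. (2022) and Armacki et al. (2024) analyze sign and normalized SGD under symmetric noise through the noise-averaged update. X. Chen et al. (2026) and Xie (2026) study its linearization for Muon. Proposition 1 and Lemma 1 use the same object. Proposition 2 adapts the momentum-tracking argument of Mokhtari et al. (2020) and Cutkosky and Mehta (2020).

**Momentum and oscillation.** L. Chen et al. (2024) give a decreasing energy for momentum dynamics whose update is the gradient of a convex function. Lemma D.1 describes the opposite behavior under twist. Angular momentum growth under curl forces is known in mechanics (Berry and Shukla, 2012), and Goujaud et al. (2023) use planar cycles against the heavy-ball method. Masking a weak gradient by an oscillating one appears in the nonsmooth counterexamples of Karimireddy et al. (2019) and Parshakova et al. (2026).

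## B Appendix: Proofs in Section 2

Write $g_t=\nabla f(W_t)$ and $e_t=f(W_t)-\min f$. Smoothness gives $\|g_t\|^2\le2e_t$ and $e_1\le\frac12$.

### B.1 Proof of Proposition 1

Let $K$ be the dual norm, so that $N=\nabla K$ almost everywhere. Put $\Phi(g)=\mathbb EK(g+\xi)$. This function is smooth, even and convex. Its gradient $\nabla\Phi(g)=\mathbb EN(g+\xi)$ is a Gaussian convolution of a bounded map, so it has bounded derivatives.

The Hessian $P=\nabla^2\Phi(0)$ is positive definite. Indeed, along any line $K$ is convex and coercive, so its second derivative is a nonzero positive measure, and the Gaussian density is positive.

Let $\psi(g)=\min(\|g\|^2,\|g\|)$. Taylor's theorem and convexity give
$$
\langle g,\nabla\Phi(g)\rangle\ge\Phi(g)-\Phi(0)\ge c\psi(g),\qquad \|\nabla\Phi(g)-Pg\|\le C\psi(g).
$$

Fix a minimizer $W^*$ with $\|W^*\|\le1$. Put $z_t=W_t-W^*$ and $r_t=(1+\langle z_t,P^{-1}z_t\rangle)^{1/2}$. As a function of $z_t$, the latter has bounded gradient and Hessian. Since $\langle z_t,g_t\rangle\ge e_t$, conditioning on $W_t$ gives
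$$
\mathbb E_tr_{t+1}\le r_t-\eta e_t/r_t+C\eta\psi(g_t)+C\eta^2,\qquad
\mathbb E_te_{t+1}\le e_t-c\eta\psi(g_t)+C\eta^2 .
$$
For a large constant $a\ge1$, the potential $\Psi_t=r_t+ae_t$ therefore satisfies
$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta e_t/r_t+C\eta^2 .
$$
As $\eta^2T=1$, we get $\mathbb E\Psi_t\le C$ for $t\le T$. Also $(\Psi_{t+1}-\Psi_t)^2\le C\eta^2(1+\|g_t\|^2)\le C\eta^2\Psi_t$. Using $\Psi_t\ge r_t$,
$$
\mathbb E_t\Psi_{t+1}^2\le\Psi_t^2-2\eta e_t+C\eta^2\Psi_t .
$$
Summing gives $\sum_{t\le T}\mathbb Ee_t\le C\sqrt T$. Convexity of $f$ finishes the proof. ∎

### B.2 Proof of Proposition 2

Take $b=1$, $\eta_t=\eta=\log T/(\nu T)$ and $k=\eta^{-2/3}$.

First, $\|g_t\|\ge\min(e_t,e_1)$. If $e_t\le e_1$, this follows from convexity and the definition of $\mathcal F_0$. If $e_t>e_1>0$, follow the segment from the nearest minimizer to $W_t$. It reaches the level $f(0)$ within distance $1$, so its slope at $W_t$ is at least $e_1$.

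Put $\zeta_t=\eta+\|M_t/k_t-g_t\|$. Smoothness and independence of the noise give $\mathbb E\zeta_t\le C(\eta k+k_t^{-1/2})$. Alignment and smoothness give
$$
e_{t+1}\le e_t-\nu\eta\min(e_t,e_1)+C\eta\zeta_t .
$$
The sequence $u_t=e_t-C\eta\sum_{s<t}\zeta_s$ is nonincreasing, so $u_t\le\min(e_t,e_1)$. Hence $u_{t+1}\le(1-\nu\eta)u_t$. For $T/2<t\le T$,
$$
\mathbb Ee_t\le e^{-\nu\eta(t-1)}+C\eta T(\eta k+k^{-1/2})\le CT^{-1/3}(\log T)^{4/3}.
$$
Convexity of $f$ gives the claim. ∎

## C Appendix: Proofs in Section 3

### C.1 Chains have curl

**Lemma C.1.** *Suppose $N$ is $C^1$ near $\Pi_0\setminus\{0\}$ for a plane $\Pi_0$. Suppose $DN$ is nonsymmetric at points arbitrarily close to some $V_0\in\Pi_0\setminus\{0\}$. Then $N$ has curl.*

*Proof.* If $DN(G)^\top G$ vanished near $V_0$, then $N=\nabla K$ there and $DN$ would be symmetric. So some $V$ arbitrarily close to $V_0$ has $DN(V)^\top V\ne0$. Choose $U$ close to a second basis vector of $\Pi_0$ with $\langle V,DN(V)U\rangle\neq0$. By compactness of the unit circle and scale invariance, $N$ is still $C^1$ near $\operatorname{span}(V,U)\setminus\{0\}$. ∎

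**Lemma C.2.** *Partition the coordinates into groups. Suppose $N$ is invariant under positive rescaling of each group separately, and $DN$ is symmetric near $V_0$. Then near $V_0$, each group of the output depends only on the same group of the input.*

*Proof.* Let $a\ne a'$ be groups. Rescaling group $a'$ by $s$ divides $\partial_{a'}N_a$ by $s$ and leaves $\partial_aN_{a'}$ unchanged. These two blocks are transposes of each other for all $s$ near $1$, so both vanish. ∎

**Proof of Proposition 3, case (a).** By transposition, assume $m>n$. Let $\Omega$ be the set of matrices of rank $n$ with no zero row. Each link is smooth on $\Omega$, maps $\Omega$ into itself, and has constant norm there.

The complement of $\Omega$ is an algebraic cone of codimension $\min(m-n+1,n)\ge2$. A generic plane therefore lies in $\Omega\cup\{0\}$. Nonsymmetry of $DN$ is an open condition, so by Lemma C.1 it suffices to find one point of $\Omega$ where it holds. Suppose instead that $DN$ is symmetric throughout $\Omega$.

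*Chains containing $\mathrm{RN}$ and another link.* We use the family from Kim et al. (2026, Lemma B.3). For $0<s<1$, let $X(s)$ have the two rows $(\sqrt{1-s},\pm\sqrt s,0,\dots,0)$, then $m-n$ copies of $e_2^\top$, then $e_3^\top,\dots,e_n^\top$. Its rows are unit vectors and its columns are orthogonal. Direct computation gives
$$
Q(s):=\mathrm{CN}(X(s))=\operatorname{msign}(X(s)),\qquad \mathrm{RN}(Q(s))=X(\phi(s)),\qquad \phi(s)=\frac{2s}{m-n+4s}.
$$
Since $\phi$ is increasing and $\phi(\frac12)<\frac12$, the numbers $s_i=\phi^{\circ i}(\frac12)$ strictly decrease. Hence the matrices
$$
X(s_0),\ Q(s_0),\ X(s_1),\ Q(s_1),\ \dots
$$
are distinct. Each link fixes a term of this list or advances it by one place, and $N$ advances every term. Thus $N(N(G))\ne N(G)$ for $G=X(\frac12)$.

On the other hand, constant norm gives $DN^\top N=0$, so symmetry gives $DN\,N=0$. Thus $N$ is constant along its own integral curves, which are straight lines while they stay in $\Omega$. The ray $G+uN(G)$, $u\ge0$, stays in $\Omega$, because it has orthogonal nonzero columns and no zero row. So $N(G+uN(G))=N(G)$ for all $u\ge0$. Letting $u\to\infty$ gives $N(N(G))=N(G)$, a contradiction.

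*Chains without $\mathrm{RN}$.* Both $\mathrm{CN}$ and $\operatorname{msign}$ fix matrices with orthonormal columns. The only remaining nontrivial chain is therefore $\operatorname{msign}\circ\mathrm{CN}$. Apply Lemma C.2 to the columns, near a matrix in $\Omega$ with orthonormal columns. Any nearby unit column can be completed to a nearby matrix with orthonormal columns, and $N$ fixes that matrix. Hence $N=\mathrm{CN}$ locally. This is false at inputs whose columns are not orthogonal.

**Case (b).** For $1\le a\le n/2$, define a tensor $\Xi(\theta)$ by
$$
\bigl(\Xi_{l,i,2a-1},\ \Xi_{l,i,2a}\bigr)=(\cos\gamma,\ \sin\gamma),\qquad \gamma=\theta+\frac{\pi l}{g}+\frac{2\pi ia}{m},
$$
where $l$ indexes layers and $i$ indexes rows. These tensors form a circle in a plane. Their rows, columns and layer fibers have squared norms $n/2$, $m/2$ and $g/2$. Each slice has orthogonal columns because $n<m$. So every link is smooth near $\Xi(\theta)$ and maps it to a positive multiple of itself.

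Suppose $DN$ is symmetric near $\Xi(0)$. The first link makes $N$ invariant under rescaling of each slice. By Lemma C.2, each output slice depends only on the same input slice. The last link enforces $\sum_lN_{l,i,j}^2=1$, and the summands depend on separate variables. So each summand is locally constant, and by continuity so is $N$. This contradicts $N(\Xi(\theta))\propto\Xi(\theta)$. Lemma C.1 now applies. ∎

### C.2 Consequences of curl

The maps in Theorem 2 contain $\mathrm{RN}$ and another link, so they have curl by the proof above.

Take $\Pi,V,U$ from Definition 1. Since $DN(G)G=0$, we may assume that $V,U$ are orthonormal. Put $\Gamma_\delta(\theta)=V\cos\theta+\delta U\sin\theta$.

**Lemma C.3.** *Let $q$ be continuous, even and homogeneous of degree $-1$ on $\Pi\setminus\{0\}$, with $q(V)\neq0$. For small $\delta>0$, the integral $\int_0^{2\pi}q(\Gamma_\delta(\theta))\,d\theta$ has the sign of $q(V)$.*

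*Proof.* Say $q(V)>0$. Choose $a$ such that $q(V+uU)\ge q(V)/2$ for $|u|\le1/a$. Where $|\cos\theta|\ge a\delta$, the integrand is at least $q(V)/(2|\cos\theta|)$. This part of the integral tends to $+\infty$ as $\delta\to0$. The remaining angles have measure $O(\delta)$, and the integrand there is $O(1/\delta)$. ∎

**Proof of Lemma 1.** We have
$$
\langle U+sV,DN(V)(U+sV)\rangle=\langle U,DN(V)U\rangle+s\langle V,DN(V)U\rangle .
$$
So there is a unit $E\in\Pi$ for which $q(G)=\langle E,DN(G)E\rangle$ has $q(V)<0$.

Let $\xi_\Pi=z_1V+\delta z_2U$ with $z_1,z_2$ independent standard Gaussians, and let $\Sigma_\Pi$ be its covariance on $\Pi$. Polar coordinates for $(z_1,z_2)$ and Lemma C.3 give $\mathbb Eq(\xi_\Pi)<0$ for small $\delta$. Fix such a $\delta$.

The function $q$ is locally integrable on $\Pi$, and almost every line parallel to $E$ misses the origin. Gaussian integration by parts along these lines gives
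$$
\mathbb E\bigl[\langle E,N(\xi_\Pi)\rangle\,\langle\Sigma_\Pi^{-1}E,\xi_\Pi\rangle\bigr]=\mathbb Eq(\xi_\Pi)<0 .
$$
Now let $\xi=\xi_\Pi+\delta'Z$, with $Z$ an independent standard Gaussian on $\Pi^\perp$. Differentiating the Gaussian density gives
$$
\lambda'(0)=\mathbb E\bigl[\langle E,N(\xi_\Pi+\delta'Z)\rangle\,\langle\Sigma_\Pi^{-1}E,\xi_\Pi\rangle\bigr].
$$
By dominated convergence, this is negative for small $\delta'>0$. Oddness gives $\lambda(0)=0$. Replacing $\Sigma$ by $s^2\Sigma$ replaces $\lambda(u)$ by $\lambda(u/s)$. ∎

**Proof of Lemma 2(i).** Put $\tau(\theta)=\langle\Gamma_\delta',N(\Gamma_\delta)\rangle$. Let $G\mapsto G^\perp$ be the quarter turn of $\Pi$ taking $V$ to $U$. Then $\langle\Gamma_\delta',\Gamma_\delta^\perp\rangle=\delta$. Integrating by parts and using $DN(G)G=0$,
$$
\int_0^{2\pi}\tau\,d\theta=-\delta\int_0^{2\pi}q(\Gamma_\delta)\,d\theta,\qquad q(G)=\frac{\langle G,DN(G)G^\perp\rangle}{\|G\|^2}.
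$$
By Lemma C.3, we can fix $\delta$ so that the mean $\bar\tau$ of $\tau$ is nonzero.

Let block $j<p$ of $\Gamma(\theta)$ be $\Gamma_\delta(\theta+2\pi j/(p-1))$, and let block $p$ duplicate block $p-1$. Riemann sums of the continuous periodic function $\tau$ converge uniformly in their offset, so
$$
\langle\Gamma'(\theta),N(\Gamma(\theta))\rangle=(p-1)(\bar\tau+o(1))\qquad(p\to\infty)
$$
uniformly in $\theta$. The last two output blocks agree, so $F=(0,\dots,0,V,-V)$ works. ∎

**Proof of Lemma 2(ii).** We first find $A\in\Omega$ with $A^\top N(A)$ nonsymmetric.

For $\mathrm{RN}\circ\operatorname{msign}$, let $X$ have $m-n+1$ rows $e_1^\top$, followed by $e_2^\top,\dots,e_n^\top$. Put $A=\operatorname{msign}(X)P$ with $P\succ0$ and $P_{12}\ne0$. Then $N(A)=X$, and $A^\top N(A)=P\operatorname{diag}(\sqrt{m-n+1},1,\dots,1)$ is nonsymmetric.

For $(\operatorname{msign}\circ\mathrm{RN})^{\circ j}$, the output at $X(s_0)$ is $Q(s_{j-1})$. Its first row is parallel to that of $X(s_j)$, and so not to that of $X(s_0)$. Doubling the first input row leaves the output unchanged and adds a nonsymmetric rank-one matrix to $A^\top N(A)$. Hence one of these two inputs works.

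Since $n$ is even, the normal form of the skew part of $A^\top N(A)$ gives an orthogonal $J=-J^\top$ with $\langle J,A^\top N(A)\rangle\ne0$. Put $B=AJ$, so that $\Gamma(\theta)=Ae^{\theta J}\in\Omega$. Both links commute with orthogonal right multiplication. Hence $N(\Gamma(\theta))=N(A)e^{\theta J}$ and
$$
\langle\Gamma'(\theta),N(\Gamma(\theta))\rangle=\langle AJ,N(A)\rangle\ne0 .
$$
Take any nonzero $F$ orthogonal to $N(A)$ and $N(A)J$. ∎

## D Appendix: Proofs in Section 4

### D.1 Short windows: proof of Proposition 4

We use Gebelein's inequality (1941) in its standard vector form. Let $Z,Z'\sim\mathcal N(0,\Sigma)$ be jointly Gaussian with cross-covariance $\varrho\Sigma$. Then every square-integrable $\varphi$ satisfies
$$
\bigl\|\mathbb E[\varphi(Z')\mid Z]-\mathbb E\varphi(Z')\bigr\|_{L^2}\le|\varrho|\operatorname{Var}(\varphi(Z'))^{1/2}.
$$

The function $\lambda$ is smooth, so $\lambda'\le-c_0<0$ on some interval $[0,u_0]$ with $0<u_0\le1$. Set $c_1=u_0/2$. Put $y_t=\frac12+\langle E,W_t\rangle$, and set $\eta_t=0$ for $t>H$.

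We first study the *linear model*, in which every true gradient equals $\varepsilon E$. Let $s_t^2=\sum_{j<t}\beta^{2j}$. Then $N(M_t)=N(u_tE+Z_t)$, where
$$
Z_t=s_t^{-1}\sum_{i\le t}\beta^{t-i}\xi_i\sim\mathcal N(0,\Sigma),\qquad u_t=\varepsilon\sqrt b\,k_t/s_t .
$$
Since $k_t^2/s_t^2=k_t(1+\beta)/(1+\beta^t)$, we have $\varepsilon\sqrt{bk_t}\le u_t\le u_0$. The pair $(Z_i,Z_t)$ has cross-covariance $\varrho_{it}\Sigma$ with $0\le\varrho_{it}\le\beta^{|t-i|}$.

Put $Y_t=-\langle E,N(M_t)\rangle$, so that $y_{t+1}=y_t+\eta_tY_t$. Then
$$
\mathbb EY_t\ge c_0\varepsilon\sqrt{bk_t},\qquad |\operatorname{Cov}(Y_i,Y_t)|\le\Lambda^2\varrho_{it}. \tag{3}
$$

**Step 1: nonnegative combinations.** We claim that there is a constant $\pi_0>0$ such that every finite sum $D=\sum_ta_tY_t$ with deterministic $a_t\ge0$ has $\mathbb P(D\ge0)\ge\pi_0$.

Assume the $a_t$ are not all zero. Put $\tilde D=D-\mathbb ED$ and $v^2=\sum_{i,t}a_ia_t\varrho_{it}$. By (3), $\mathbb E\tilde D^2\le\Lambda^2v^2$.

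Let $\ell(z)=\langle\Sigma^{-1}E,z\rangle$. The variable $D'=\sum_ta_t\ell(Z_t)$ is centered Gaussian with variance $\langle E,\Sigma^{-1}E\rangle v^2$. Since $\mathbb E[Z_i\mid Z_t]=\varrho_{it}Z_t$,
$$
\mathbb E[Y_t\ell(Z_i)]=\varrho_{it}\mathbb E[Y_t\ell(Z_t)]=-\varrho_{it}\lambda'(u_t)\ge c_0\varrho_{it}.
$$
Hölder's inequality now gives
$$
c_0v^2\le\mathbb E[\tilde DD']\le(\mathbb E|\tilde D|)^{1/2}(\mathbb E\tilde D^2)^{1/4}(\mathbb ED'^4)^{1/4},
$$
so $\mathbb E|\tilde D|\ge cv$. Finally, $\frac12\mathbb E|\tilde D|=\mathbb E\tilde D_+\le\Lambda v\,\mathbb P(\tilde D>0)^{1/2}$. As $\mathbb ED\ge0$, the claim follows.

**Step 2: the drift eventually dominates.** Let $R_j=\sum_{t\le j}tY_t$ and $\tilde R_j=R_j-\mathbb ER_j$. By (3), $\mathbb ER_j\ge c\varepsilon\sqrt{bk}\,j^2$ for $j\ge2k$. We claim that every integer $J\ge4k$ satisfies
$$
\mathbb E\max_{j\le J}\tilde R_j^2\le CJ^3k. \tag{4}
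$$
Let $\mathcal G_j=\sigma(\xi_1,\dots,\xi_j)$ and write
$$
\tilde R_j=\mathbb E[\tilde R_J\mid\mathcal G_j]-\sum_{j<t\le J}t\,\mathbb E[Y_t-\mathbb EY_t\mid\mathcal G_j].
$$
By Doob's inequality and (3), the expected squared maximum of the first term is at most $4\operatorname{Var}R_J\le8\Lambda^2J^3k$.

By Gebelein's inequality, the second term has $L^2$ norm at most $\Lambda Jk$. There are at most $J/k$ positive multiples of $\lceil k\rceil$ up to $J$, so its expected squared maximum over them is at most $\Lambda^2J^3k$. Between consecutive multiples, $\tilde R_j$ changes by at most $4\Lambda Jk$. This proves (4).

Put $t_0=\lceil C_1/(b\varepsilon^2)\rceil$ with $C_1\ge1$. Since $bk\varepsilon^2\le\frac14$, we have $4k\le t_0\le2C_1/(b\varepsilon^2)$. By (4), the probability that $R_j<0$ for some $j\in[J/2,J]$ is at most $C/(b\varepsilon^2J)$. Sum over $J=2t_0,4t_0,\dots$ and take $C_1$ large. This gives
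$$
\mathbb P(R_j\ge0\text{ for all }j\ge t_0)\ge1-\pi_0/2 .
$$

**Step 3: the schedule.** The sequence $a_t=\eta_t/t$ is nonincreasing. For $j\ge t_0$, summation by parts gives
$$
y_{j+1}-\tfrac12=\sum_{i<t_0}(a_i-a_{i+1})R_i+\sum_{t_0\le i<j}(a_i-a_{i+1})R_i+a_jR_j .
$$
The first sum is a fixed nonnegative combination of the $Y_t$. By Steps 1 and 2, the event
$$
\mathcal A=\{y_t\ge\tfrac12\text{ for all }t_0<t\le H\}
$$
has probability at least $\pi_0/2$ in the linear model.

**Step 4: return to $f_1$.** The observed gradients determine the iterates, so we compare laws of $(\hat g_t)_{t\le H}$. Let $\mathbb Q$ use the gradients of $f_1$ up to time $t_0$ and the linear model afterwards. On $\mathcal A$, the density of $\mathbb Q$ equals that of the true run, because $h_\varepsilon'(y)=\varepsilon$ for $y\ge\frac12$.

The conditional means under $\mathbb Q$ and the linear law $\mathbb P_{\rm lin}$ differ only in the first $t_0$ steps. There they differ by multiples of $E$ of size at most $\varepsilon$. The Gaussian likelihood ratio therefore satisfies
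$$
\mathbb E_{\mathbb Q}\Bigl(\frac{d\mathbb P_{\rm lin}}{d\mathbb Q}\Bigr)^2\le\exp\bigl(t_0b\varepsilon^2\langle E,\Sigma^{-1}E\rangle\bigr)\le C .
$$
By Cauchy–Schwarz, the true run satisfies $\mathbb P(\mathcal A)=\mathbb Q(\mathcal A)\ge\pi_0^2/(4C)$.

For $T\ge Cw$, we have $H\ge T/(2b)\ge2t_0$. On $\mathcal A$, every convex combination of the second-half iterates then has loss at least $h_\varepsilon(\frac12)\ge\varepsilon/4$. ∎

### D.2 A twisted update keeps the momentum large

**Lemma D.1.** *Let $L:\mathbb C\to\mathbb R$ be real-linear with $|L(z)|\le|z|$ and $L(1)\ge\kappa>0$. Let $x_1=\rho>0$, $\mu_0=0$ and $\mu_s=\beta\mu_{s-1}+x_s$. Suppose that, for all $s<t$,*
$$
x_{s+1}=x_s-\eta_s\omega_s\frac{\mu_s}{|\mu_s|},\qquad |\omega_s|\le\Lambda,\qquad L(-\omega_s)\ge\kappa, \tag{5}
$$
*where $\beta$ and $\eta_s$ come from a tuning. Then, with $c=c(\rho,\kappa,\Lambda)>0$:*

*(i) $|\mu_t|\ge c\,\eta_tk_t^2$;*

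*(ii) $|\mu_t|\ge c\,t^{(1+\kappa^2)/2}$ if $t\le k$.*

*Proof.* The quantity $S_s=L(x_s\bar\mu_s)$ plays the role of angular momentum. We have $S_1\ge\kappa\rho^2$. By (5), for $s<t$,
$$
|x_{s+1}||\mu_s|\ge L(x_{s+1}\bar\mu_s)\ge S_s+\kappa\eta_s|\mu_s|, \tag{6}
$$
$$
S_{s+1}\ge\beta\bigl(S_s+\kappa\eta_s|\mu_s|\bigr)+\kappa|x_{s+1}|^2. \tag{7}
$$
Thus $S_s>0$ and $\mu_s\neq0$ for $s\le t$. Unrolling (7) and applying Cauchy–Schwarz gives
$$
S_s\ge\kappa\sum_{i\le s}\beta^{s-i}|x_i|^2\ge\kappa|\mu_s|^2/k_s. \tag{8}
$$

**A lower bound on $S_s$.** Let $a=\min\{\kappa\rho^2,(\kappa/32)^3\}$ and $P_s=a\eta_s^2k_s^3$. We prove $S_s\ge P_s$ by induction. The case $s=1$ holds because $\eta_1\le1$.

From $s$ to $s+1$, each of $\eta_s$ and $k_s$ grows by a factor of at most $1+1/k_s$. So $P_{s+1}\le(1+31/k_s)P_s$.

If $k_s\le2$, then (6) gives $|x_{s+1}|\ge\kappa\eta_s$. By (7), $S_{s+1}\ge\kappa^3\eta_s^2\ge32P_s\ge P_{s+1}$.

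If $k_s>2$, then $\beta\ge1-1/k_s\ge\frac12$. By (6), $|x_{s+1}||\mu_s|\ge P_s$. The AM–GM inequality gives
$$
\tfrac\kappa2\eta_s|\mu_s|+\kappa|x_{s+1}|^2\ge\kappa(\eta_sP_s)^{2/3}=\kappa a^{-1/3}P_s/k_s\ge32P_s/k_s .
$$
So (7) gives $S_{s+1}\ge(1+31/k_s)P_s\ge P_{s+1}$.

**From $S_t$ to $\mu_t$.** Consider the indices $s$ with $t-\lfloor k_t/2\rfloor\le s\le t$. There are at least $k_t/2$ of them, and each has $s\ge1$, $\beta^{t-s}\ge\frac12$ and $k_s\ge k_t/2$. Hence $S_t\ge S_s/2\ge a\eta_s^2k_t^3/16$, which gives $\eta_s\le C\sqrt{S_t/k_t^3}$.

By (8), one of these indices has $|x_s|^2\le4S_t/(\kappa k_t)$. From that index to $t$, the point $x$ moves by at most $Ck_t\sqrt{S_t/k_t^3}$. Therefore $|x_t|\le C\sqrt{S_t/k_t}$, and
$$
|\mu_t|\ge S_t/|x_t|\ge c\sqrt{k_tS_t}. \tag{9}
$$
Together with $S_t\ge P_t$, this proves (i).

**Early times.** By (6) and (8), $|x_{s+1}|^2\ge S_s^2/|\mu_s|^2\ge\kappa S_s/k_s$. Since $k_s\le s$ and $\kappa\le1$, (7) gives
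$$
S_{s+1}\ge\beta(1+\kappa^2/s)S_s\ge\beta(1+1/s)^{\kappa^2}S_s .
$$
For $t\le k$ we have $\beta^{t-1}\ge1/e$, so $S_t\ge ct^{\kappa^2}$. Now (9) and $k_t\ge t/2$ prove (ii). ∎

### D.3 Long windows: proof of Proposition 5

Until the last paragraph, constants depend only on $N$, $\Gamma$ and $F$. We choose $\sigma\le1$ and $C_2$ at the end.

**The objective.** The vectors $A,B,F$ are linearly independent. Otherwise $F$ would be a nonzero multiple of some $\Gamma'(\theta)$, contradicting Definition 2. Rescale them so that $\|A\|^2+\|B\|^2+\|F\|^2\le1$. Put $\varepsilon=\sigma/\sqrt w$ and
$$
x=\rho+\langle A,W\rangle+\mathrm i\langle B,W\rangle,\qquad y=\rho+\langle F,W\rangle,
$$
$$
f_2(W)=\tfrac12|x|^2+h_\varepsilon(y)+\tfrac12(y-2\rho)_+^2 .
$$
For large $T$ we have $\varepsilon\le\rho/2$. Then $f_2$ is convex and $1$-smooth, and $f_2(0)\le\rho^2$. Its minimizers are the points with $x=0$ and $y\le0$.

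On the initial sublevel set, $|x|\le2\rho$ and $y\le4\rho$. So this set lies within distance $C\rho$ of the minimizers. Fix $\rho>0$ such that $C\rho\le\frac12$.

**The momentum.** A centered Gaussian vector $Z$ satisfies $\mathbb E\exp(\|Z\|^2/(4\mathbb E\|Z\|^2))\le\sqrt2$, by Jensen's inequality. A union bound then shows that, with probability at least $\frac12$,
$$
\Bigl\|\sum_{s\le t}\beta^{t-s}\xi_s\Bigr\|\le4\sigma\sqrt{k_t\log(t+1)}\qquad\text{for all }t .
$$
We work on this event. Let $\mu_t=\sum_{s\le t}\beta^{t-s}x_s=|\mu_t|e^{\mathrm i\theta_t}$. As long as $y_1,\dots,y_t\le2\rho$,
$$
\bigl\|M_t-|\mu_t|\Gamma(\theta_t)\bigr\|\le d_t:=\varepsilon k_t+4\sigma\sqrt{k_t\log(t+1)/b}.
$$
Since $N$ is bounded, scale invariant and $C^1$ near $\Gamma$,
$$
\|N(M_t)-N(\Gamma(\theta_t))\|\le Cd_t/|\mu_t|,\qquad |y_{t+1}-y_t|\le C\eta_t\min\{1,d_t/|\mu_t|\}. \tag{10}
$$
The bound $|y_{t+1}-y_t|\le C\eta_t$ holds without any condition.

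**Clean steps.** Put $\omega(\theta)=\langle\Gamma,N(\Gamma)\rangle+\mathrm i\langle\Gamma',N(\Gamma)\rangle$, evaluated at $\theta$. Then
$$
\langle A,N(\Gamma(\theta))\rangle+\mathrm i\langle B,N(\Gamma(\theta))\rangle=e^{\mathrm i\theta}\omega(\theta).
$$
The imaginary part of $\omega$ has constant sign and is bounded away from zero. Take $L(z)=\sin\alpha\operatorname{Re}z\pm\cos\alpha\operatorname{Im}z$, with a small $\alpha>0$ and the appropriate sign. Then, for some $\kappa>0$, we have $L(1)\ge\kappa$ and $L(-\omega(\theta))\ge2\kappa$ for all $\theta$.

By (10), there is a constant $\kappa_0>0$ such that step $t$ has the form (5) whenever $d_t\le\kappa_0|\mu_t|$. Call such a step *clean*.

Put $k_*=w/b\le k$. For $t\le k_*$ we have $t\le w$, and for $t>k_*$ we have $k_t\ge k_*/2$. Hence
$$
d_t\le C\sigma\sqrt{t\log(t+1)}\quad(t\le k_*),\qquad d_t\le Ck_t\sqrt{\frac{\log T}{w}}\quad(k_*<t\le H).
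$$
For a large constant $C_*\ge1$, define
$$
\eta_*=\frac{C_*}{k_*}\sqrt{\frac{\log T}{w}},\qquad\text{so that}\qquad H\eta_*\le\frac{C_*T\sqrt{\log T}}{w^{3/2}}=C_*C_2^{-3/2}.
$$

**The induction.** Let $t_1$ be the last $t\le H$ with $t\le k_*$ or $\eta_t>\eta_*$, and put $t_1=0$ if there is none. We show that all steps up to $t_1$ are clean and that $|y_t-\rho|\le\rho/2$ throughout. Assume that the steps before $t\le t_1$ are clean and that $y_1,\dots,y_t$ obey this bound. Then (10) and Lemma D.1 apply at time $t$. There are three cases.

1. *$t\le k_*$.* Lemma D.1(ii) gives $d_t/|\mu_t|\le C\sigma t^{-\kappa^2/2}\sqrt{\log(t+1)}\le C\sigma$. So the step is clean for small $\sigma$. Lemma D.1(i) and (10) give
$$
|y_{t+1}-y_t|\le Cd_t/k_t^2\le C\sigma t^{-3/2}\sqrt{\log(t+1)} .
$$

2. *$t>k_*$ and $\eta_t>\eta_*$.* Lemma D.1(i) gives $d_t/|\mu_t|\le C/C_*$. So the step is clean for large $C_*$. As before, $|y_{t+1}-y_t|\le Cd_t/k_t^2\le C\eta_*$.

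3. *$t>k_*$ and $\eta_t\le\eta_*$.* Then $t<t_1$ and $\eta_{t_1}>\eta_t$. So $t$ lies in the warm-up, and all earlier step sizes are at most $\eta_*$. For large $C_2$, we get $|x_s-\rho|\le\Lambda H\eta_*\le\rho/2$ for all $s\le t$. Thus $|\mu_t|\ge\rho k_t/2$, and the step is clean for large $T$. Also $|y_{t+1}-y_t|\le C\eta_*$.

After $t_1$, every step size is at most $\eta_*$, so again $|y_{t+1}-y_t|\le C\eta_*$. The sum of all these bounds is at most $C\sigma+CH\eta_*$.

Fix $C_*$, then choose $\sigma$ small and $C_2$ large so that this sum is at most $\rho/2$. This closes the induction. With probability at least $\frac12$, every iterate has $y_t\ge\rho/2$. Every convex combination of iterates then has loss at least
$$
h_\varepsilon(\rho/2)\ge\frac{\varepsilon\rho}{4}=\frac{\sigma\rho}{4\sqrt w}.\qquad ∎
$$
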